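# Learning the Undecidable via Queries and Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a recursive function decidable if some program answers all first-order queries about it, and undecidable otherwise. Stephan showed that a learner with successor, order or addition queries needs a high oracle to infer all recursive functions. This paper asks which of the two kinds of functions makes the high oracle necessary.

Only the decidable ones do. There is one non-high oracle $A\le_T K'$ with which, in every query language, a single machine infers all undecidable functions. For the three languages above, no non-high oracle below $K$ has this property. Furthermore, above $A$ the query-inference degrees coincide with the EX-degrees, so Stephan's separation of these two structures does not relativize.

## 1 Introduction

In the game Twenty Questions, the only advantage of the host is that he knows the secret: anybody who is told the secret could take over his job. A teacher in inductive inference can be in a different position. Here the secret is a program, and having a program does not in general tell you whether its function takes some value infinitely often. So for some recursive functions the teacher could be replaced by a machine, and for others he could not. Call them the *decidable* and the *undecidable* functions.

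Gasarch and Smith [7] introduced inference with first-order queries to a teacher, and Gasarch and Pleszkoch [5] introduced inference with an oracle. Following a question of Fortnow et al. [4], Stephan [17] studied both together for the languages $L[\mathrm{Succ}]$, $L[<]$ and $L[+]$. He proved that exactly the high oracles are omniscient, and his lower bound uses only decidable functions.

Undecidable functions enter his proof that the query-inference degrees properly refine the EX-degrees. There one fixed r.e. set is coded in one fixed way into all functions of a family. The theorem of Posner and Robinson [14] then supplies a low oracle, tailored to this r.e. set, with which the family can be learned.

The topic of this paper is the class of *all* undecidable functions, which seems not to have been considered. Can it be learned with an oracle that is not omniscient? The learner is told neither which nonrecursive set the teacher knows nor which queries reveal it. Moreover, the class contains a coded copy of every recursive function. Nevertheless the answer is yes.

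The closest degree-theoretic results provide one incomplete degree below $K$ which joins every nonrecursive r.e. degree to $K$; Lewis [12] obtained even a minimal such degree. These results allow a separate reduction for each r.e. set, while a learner needs one procedure for all teachers. Section 5 shows that this difference is essential.

## 2 Preliminaries

Recursion-theoretic notation follows Soare [16]. REC is the class of total recursive functions and $\mathrm{REC}_{0,1}$ its $\{0,1\}$-valued part. A set $A$ is *high* if $K'\le_T A'$. A function $g$ *majorizes* $h$ if $g\ge h$ everywhere and *dominates* $h$ if $g\ge h$ almost everywhere. It is *dominant* if it dominates all recursive functions.

A *query language* $L$ is a first-order language with equality, numerals, the symbol $f$, and symbols for a uniformly recursive list of functions and relations on $\omega$. Formulas are built with $\neg,\wedge,\exists$. The symbol $\star$ stands for one of $\mathrm{Succ},<,+$ and for the corresponding language. $\mathrm{Th}_L(f)$ is the set of sentences true of $f$, and
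$$\mathrm{DEC}[L]=\{f\in\mathrm{REC}:\mathrm{Th}_L(f)\text{ is recursive}\},\qquad \mathrm{UND}[L]=\mathrm{REC}-\mathrm{DEC}[L].$$

A class $S\subseteq\mathrm{REC}$ is in $\mathrm{QEX}[L;A]$ if some machine with access to $\mathrm{Th}_L(f)$ and to $A$ converges to an index of $f$ for every $f\in S$. For $\mathrm{EX}[A]$ the machine sees only $A$ and the values of $f$. The results are the following.

**undecidable functions:** There is a non-high $A\le_T K'$ such that $\mathrm{UND}[L]\in\mathrm{QEX}[L;A]$ for every $L$.

**inclusion structure:** For all $B\ge_T A$ and all $C$, $\ \mathrm{QEX}[\star;C]\subseteq\mathrm{QEX}[\star;B]$ iff $\mathrm{EX}[C]\subseteq\mathrm{EX}[B]$.

**oracles below $K$:** If $B\le_T K$, then $\mathrm{UND}[\star]\in\mathrm{QEX}[\star;B]$ iff $B$ is high.

The proofs use several known facts.

**Fact 2.1** [1, 13] *$A$ is high iff $A$ computes a dominant function iff $\mathrm{REC}\in\mathrm{EX}[A]$ iff $\mathrm{REC}_{0,1}\in\mathrm{EX}[A]$.*

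**Fact 2.2** [17, Theorem 3.2] *If $\mathrm{QEX}[\star;C]\subseteq\mathrm{QEX}[\star;B]$ then $\mathrm{EX}[C]\subseteq\mathrm{EX}[B]$.*

**Fact 2.3** [6], [17, Facts 2.3 and 2.4] *There are an increasing recursive function $k$ with $k(a)>a$ and an algorithm which decides every $L[\star]$-sentence of length at most $a$ from $f(0),\dots,f(a)$, provided that $f$ is $a$-good. This means that $f$ is $\{0,1\}$-valued, $X=\{x>a:f(x)=1\}$ is infinite, and all $x<y$ in $X$ satisfy*

- *$k(a)!$ divides $x$ and $x\cdot k(a)\le y$, in the case of $+$;*
- *$k(a)\le x$ and $x+k(a)\le y$, in the cases of $<$ and $\mathrm{Succ}$.*

Here the length of an $L[\mathrm{Succ}]$-sentence is that of its translation into $L[<]$. In the next fact, a function $g$ is DNR if $g(e)\ne\varphi_e(e)$ whenever $\varphi_e(e)$ is defined.

**Fact 2.4** (a) [9, Theorem 5.1] *If $A$ is not high and computes no DNR function, then every $A$-recursive function agrees infinitely often with some recursive function.*

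(b) [10] *If $A\le_T K$ computes a DNR function, then $A$ computes a nonrecursive r.e. set.*

Finally, a standard consequence of Fact 2.1 is needed twice.

**Lemma 2.5** *If $A$ is not high and $t\le_T A$, then there is a recursive sequence $0<n_0<n_1<\dots$ with $n_{j+1}>t(n_j)$ for infinitely many $j$.*

**Proof:** W.l.o.g. $t$ is nondecreasing. Take an increasing recursive $g$ with $g(n)>n$ for all $n$ and $g(n)>t(n)$ infinitely often. Let $x_0=1$ and $x_{i+1}=g(x_i)$. If $x_i\le n<x_{i+1}$ and $g(n)>t(n)$, then $x_{i+2}>t(x_i)$. So the $x_i$ with even $i$ or those with odd $i$ will do. ∎

## 3 The Undecidable Functions

Whatever nonrecursive information a teacher has, it shows up in the size of his witnesses. Fix $L$ and $f\in\mathrm{REC}$. Let $(\exists x)\psi_i(x)$, $i\in\omega$, be an effective one-one list, depending only on the symbols of $L$, of all sentences that begin with $\exists$. Let $w(i)$ be the least witness of the $i$-th sentence, and $0$ if there is none. The *modulus* of $(L,f)$ is
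$$m(n)=\max\{n,w(0),\dots,w(n)\}.$$
A learner can compute $m$ by queries.

Let $m_d$ be defined in the same way, counting only sentences of quantifier depth at most $d$. These functions are nondecreasing, $n=m_0(n)\le m_1(n)\le\dots\le m(n)$, and $m(n)=m_d(n)$ for a $d$ computable from $n$. A *lower approximation* of a function $\nu$ is a recursive enumeration of $\{(n,y):\nu(n)>y\}$.

**Lemma 3.1**

(a) *$f\in\mathrm{DEC}[L]$ iff $m$ is recursively bounded. This condition is r.e. in $K'$, uniformly in programs for $L$ and $f$.*

(b) *From a recursive majorant of $m_d$ one effectively obtains a lower approximation of $m_{d+1}$.*

(c) *The pointwise minimum of the moduli of finitely many pairs $(L,f)$ with $f\in\mathrm{UND}[L]$ is not recursively bounded.*

**Proof:** For a function $b$, the *$b$-evaluation* of sentences treats atoms and connectives as usual and accepts $(\exists x)\psi_i(x)$ iff it accepts one of $\psi_i(0),\dots,\psi_i(b(i))$. On each sentence it reads finitely many values $b(i)$, and it is correct if these satisfy $b(i)\ge w(i)$.

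A *conflict* for $b$ is a pair $(i,y)$ such that $\psi_i(y)$ is accepted and $(\exists x)\psi_i(x)$ is rejected. By induction on formulas, the evaluation is correct on all sentences iff there is no conflict.

(a): If $\mathrm{Th}_L(f)$ is recursive, so is $m$. A majorant of $m$ has no conflict. If some total recursive $b$ has no conflict, then $\mathrm{Th}_L(f)$ is recursive. So the three conditions are equivalent, and the last one is $\Sigma_3$.

(b): A recursive majorant of $m_d$ decides all sentences of depth at most $d$. So one can search for the least witnesses of the existential sentences of depth at most $d+1$.

(c): By (a) and induction, it suffices to show that $\min(\nu,m)$ is not recursively bounded if $f\in\mathrm{UND}[L]$ and $\nu$ is nondecreasing and not recursively bounded.

Let $b$ be recursive and nondecreasing, and put $b_n(i)=b(\max\{i,n\})$. Each $b_n$ has a conflict. Search for one, and let $c(n)\ge n$ bound all arguments read in its two evaluations. The function $c$ is recursive.

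If $m\le b$ held on the interval $[n,c(n)]$, then $w(i)\le b_n(i)$ for all $i\le c(n)$. Both evaluations would be correct, which is impossible. So each such interval contains an $x$ with $m(x)>b(x)$. If $n$ is chosen with $\nu(n)>b(c(n))$, this $x$ also satisfies $\nu(x)>b(x)$. ∎

**Theorem 3.2** *There is a nondecreasing function $H\le_T K'$ of non-high degree such that $H\circ m$ is dominant whenever $m$ is the modulus of a pair $(L,f)$ with $f\in\mathrm{UND}[L]$.*

**Proof:** The idea is that $H(m(n))\ge r(n)$ puts no further demand on $H$ between $p$ and $m(p)$, once $H$ is large just before $p$. These intervals are used to make every total $H$-recursive function agree infinitely often with a recursive one. The constraints below resemble Hechler conditions. The analysis by quantifier depth resembles Shore's analysis of $\omega$-REA sets by columns, see [8, Proposition 1.3].

*Constraints.* In this proof, strings are finite nondecreasing sequences of numbers. A *constraint* is a triple $(\nu,r,c)$ where $\nu$ and $r$ are nondecreasing, $r$ is recursive and $\nu(n)\ge n$. A string $\sigma$ *obeys* it if
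$$\sigma(\nu(n))\ge r(n)\quad\text{for all }n\ge c\text{ with }\nu(n)<|\sigma|.$$
Equivalently, $\nu(n)>y$ whenever $c\le n\le y<|\sigma|$ and $\sigma(y)<r(n)$. So obeying is an r.e. property if $\nu$ has a lower approximation. Strings of length at most $c$ obey trivially.

Let $\hat r$ be the maximum of the finitely many functions $r$ under consideration. For $p>|\sigma|$, let $\sigma^p$ be the extension of $\sigma$ of length $p$ whose value at each new place $y$ is the maximum of $\hat r(y)$ and the values of $\sigma$. Then:

$(*)$ *If $\sigma$ obeys $(\nu,r,c)$, then so does every $\tau\succeq\sigma^p$ with $|\tau|\le\nu(p)$. In particular $\sigma^p$ does.*

Indeed, let $n\ge c$ and $|\sigma|\le\nu(n)<|\tau|$. Then $n<p$, so $y=\min\{\nu(n),p-1\}$ is a new place with $y\ge n$. Thus $\tau(\nu(n))\ge\tau(y)\ge\hat r(y)\ge r(n)$.

*States.* A state consists of a string, called the *stem*, and a finite list of entries. An entry is void or is one of the following:

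- a *firm* constraint, given with a lower approximation of $\nu$;
- a *provisional* constraint, where $\nu$ is the modulus of a pair $(L,f)$ and is given by a program with oracle $K$;
- a *promise*, that is, a uniformly r.e. sequence $V_0,V_1,\dots$ of sets of strings, each closed under extension.

Let $T$ be the r.e. set of extensions of the stem which obey the firm constraints. Let $T^*\subseteq T$ consist of those which also obey the provisional ones. The state is *sound* if:

(1) all its programs are correct, and the functions $f$ behind its provisional constraints are undecidable;

(2) the stem is in $T^*$;

(3) for every promise and every $j$, each $\sigma\in T^*$ has an extension in $T\cap V_j$.

In a sound state $T^*$ is $K$-recursive, so it has a recursive approximation $T^*_s$, found uniformly. Replacing the stem by a member of $T^*$ preserves soundness. Three operations on sound states are used.

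*(A) Meeting a set $V_j$ of a promise.* Let $\ell(\sigma,j,p)$ be the length of the first extension of $\sigma^p$ enumerated into $T\cap V_j$. By $(*)$ and (3), this partial recursive function is defined whenever $\sigma\in T^*$ and $p>|\sigma|$.

Let $\sigma$ be the stem. By Lemma 3.1(c) there is a $p>|\sigma|$ at which all provisional moduli exceed $\ell(\sigma,j,p)$. By $(*)$ the corresponding extension is in $T^*\cap V_j$, so it can be made the new stem.

*(B) Adding an entry for a Turing functional $\Phi$.* Ask $K'$ whether there are $\sigma\in T^*$ and $x$ such that no $\tau\in T$ extending $\sigma$ has $\Phi^\tau(x){\downarrow}$. If so, make such a $\sigma$ the stem and add a void entry.

Otherwise define $R(x)$ for $x=\langle\sigma,i\rangle$ by two parallel searches. The first looks for a $\tau\in T$ extending $\sigma$ with $\Phi^\tau(x){\downarrow}$, and the second for an $s>x$ with $\sigma\notin T^*_s$. Put $R(x)=\Phi^\tau(x)$ if the first search wins and $R(x)=0$ otherwise. Then $R$ is total and recursive. Add the promise
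$$V_{2j}=\{\tau:\Phi^\tau(j){\downarrow}\},\qquad V_{2j+1}=\{\tau:(\exists x>j)\,[\Phi^\tau(x){\downarrow}=R(x)]\}.$$
Condition (3) holds for $V_{2j}$ by the case assumption. It holds for $V_{2j+1}$ since, for $\sigma\in T^*$, the first search wins for almost all $i$.

*(C) Adding an entry for a triple $(L,f,r)$.* Include $r$ in $\hat r$. Let $b(p)$ be the maximum of $p$ and the values $\ell(\sigma,j,p)$, taken over all promises, all $j\le p$ and all $\sigma$ with code and length below $p$. A value is omitted if, while computing it, one first finds an $s>p$ with $\sigma\notin T^*_s$. So $b$ is total and recursive, and it dominates $p\mapsto\ell(\sigma,j,p)$ for each promise, each $j$ and each $\sigma\in T^*$.

Let $c$ denote the length of the stem. There are three cases, of which the first two may overlap.

(i) *Some $m_d$ is not dominated by $b$.* The least such $d$ is positive, and $m_d$ has a lower approximation by Lemma 3.1(b). Adding the firm constraint $(m_d,r,c)$ preserves soundness. To check (3) for $\sigma$ in the new $T^*$, choose $p$ with $m_d(p)>b(p)\ge\ell(\sigma,j,p)$ and apply $(*)$. The same argument, with the same $b$, works if the stem has meanwhile been extended inside $T^*$ and $c$ is its new length.

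(ii) *$f\in\mathrm{DEC}[L]$.* Then a void entry suffices.

(iii) *Neither holds.* Then the following program with oracle $K$ computes $m$. Given a recursive majorant of $m_d$, obtain a lower approximation of $m_{d+1}$, and search for a constant $e$ such that $b+e$ majorizes $m_{d+1}$. Start with $m_0$ and continue to the depth needed. So adding the provisional constraint $(m,r,c)$ with this program preserves soundness.

Case (ii) is r.e. in $K'$ by Lemma 3.1(a). So is case (i): run the loop from (iii), but before each search ask $K'$ whether $m_{d+1}(p)>b(p)$ for infinitely many $p$. This also finds $d$ and the lower approximation needed in (i). The entry is therefore first made as in (iii). It is called *wrong* if (i) or (ii) holds, and the two $K'$-searches form its *test*.

*Construction.* Using $K'$, list as tasks all functionals $\Phi$ and all triples $(L,f,r)$ of total programs with $r$ nondecreasing. Start with the empty stem and the empty list. Stage $s$ has two steps.

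First append, by (B) or (C), an entry for the first task which has none.

Then run the tests of all provisional entries for $s$ steps. Continue them in parallel with a search for a string in $T^*$ of length at least $s$ which lies in $V_j$ for all promises and all $j\le s$.

- If a test succeeds, replace its entry according to (i) or (ii), delete all later entries, and restart this second step.
- If the search succeeds first, make the string found the stem and end the stage.

After a wrong entry the programs may be faulty, so "in $T^*$" always means "verified to be in $T^*$ by the given programs". With this reading the first step always terminates. It asks at most one $\Sigma_1^K$-question, finds a witness if there is one, and otherwise only writes down programs.

*Verification.* By induction, every initial part of the list which ends before the first wrong entry forms a sound state with the current stem. This follows from (B) and (C), because the stem is only extended by strings which obey the constraints of that part.

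Each round of the second step ends. Either the whole state is sound and the string exists by (A) and $(*)$, or the test of the first wrong entry is bound to succeed. Each restart decreases the number of provisional entries, so each stage ends.

Once the entries for the earlier tasks are permanent and not wrong, the entry for the next task is never deleted. It is replaced once if it is wrong, and never otherwise. So every task gets a permanent entry.

Let $H$ be the union of the stems. Then $H\le_T K'$, $H$ obeys all permanent constraints, and $H$ meets all sets of all permanent promises.

If the permanent entry of $\Phi$ is void, then $\Phi^H$ is partial. Otherwise $\Phi^H$ is total and agrees infinitely often with a recursive function $R$, so it does not dominate $R+1$. By Fact 2.1, $H$ is not high.

If $f\in\mathrm{UND}[L]$, then the permanent entry of $(L,f,r)$ is a constraint $(\nu,r,c)$ with $\nu\le m$. Hence $H(m(n))\ge H(\nu(n))\ge r(n)$ for all $n\ge c$. Since $r$ was arbitrary, $H\circ m$ is dominant. ∎

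**Theorem 3.3** *There is a non-high $A\le_T K'$ such that $\mathrm{UND}[L]\in\mathrm{QEX}[L;A]$ for every query language $L$.*

**Proof:** Let $A$ be the graph of $H$. The learner computes $H\circ m$ and uses it as a time bound, as in [1, 3]. A *time candidate* $(e,c)$ *survives* if, for every $n$, $\varphi_e(n)$ converges to $f(n)$ within $H(m(n))+c$ steps.

If a candidate does not survive, the learner eventually sees this. It conjectures the $e$ of the first candidate not yet refuted. Every survivor gives an index of $f$, and a survivor exists if $H\circ m$ is dominant. ∎

For $\{0,1\}$-valued functions and order queries, the oracle can even be chosen low$_2$.

**Theorem 3.4** *There is a set $B$ with $B''\equiv_T K'$ such that $\mathrm{UND}[<]\cap\mathrm{REC}_{0,1}\in\mathrm{QEX}[<;B]$.*

**Proof:** For a first-order sentence $\theta$ about finite ordered words, let $P_\theta$ be the set of all $y$ such that $f(0)\dots f(y)$ satisfies $\theta$. Let $L_f$ be $L[<]$ with these uniformly recursive predicates added. Its sentences translate into $L[<]$ independently of $f$, so the learner can compute the modulus of $(L_f,f)$.

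Thomas [18] showed that, on infinite binary words, every $L[<]$-sentence is equivalent to a Boolean combination of statements "$P_\theta$ is infinite". The combination can be found by search, since equivalence is decidable by Büchi's theorem. These statements have depth $2$ in $L_f$. So $m_2$ is not recursively bounded if $f\in\mathrm{UND}[<]\cap\mathrm{REC}_{0,1}$.

Now repeat the construction of Theorem 3.2 with a simpler operation (C). Decide with $K'$ whether (i) holds for some $d\le2$. If so, add the firm constraint, and otherwise add a void entry. Then $H\circ m$ is dominant whenever $m_2$ is not recursively bounded.

No entry is ever changed, so $K'$ decides for each $\Phi$ whether $\Phi^H$ is total. Thus the graph $B$ of $H$ satisfies $B''\equiv_T K'$, and the learner of Theorem 3.3 applies. ∎

## 4 The Inclusion Structure

Stephan [17, Theorem 4.5] found an oracle which is useless for EX but useful together with a teacher. This section shows that nothing of the kind happens above the oracle $A$ of Theorem 3.3. That oracle takes care of the undecidable functions, and the next lemma serves to transfer an EX-inclusion to the decidable ones.

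The lemma combines self-describing functions with almost everywhere vanishing ones [3], along the lines of the oracle arguments of Slaman and Solovay [15] and Kummer and Stephan [11].

**Lemma 4.1** *Let $\mathrm{EX}[C]\subseteq\mathrm{EX}[B]$ with $B$ not high. Then there is a $B$-recursive sequence of binary strings $\gamma_0,\gamma_1,\dots$ of increasing length such that every recursive set which contains all prefixes of $C$ contains almost all $\gamma_s$.*

**Proof:** Read each value $g(n)$, $n\ge1$, as a pair $(Y_n,z_n)$ of a finite set of strings and a number. Say that $g$ *hits* $C$ if $C{\restriction}n\in Y_n$ for some $n\ge1$. Let $S$ consist of

- all total $g$ which do not hit $C$ and satisfy $\varphi_{g(0)}=g$;
- all $g$ which hit $C$ and are almost everywhere $0$.

Clearly $S\in\mathrm{EX}[C]$, so some total $B$-recursive machine $N$ infers $S$.

Call a sequence $\rho$ of length $n+1$ *small* if $\rho(0)\le n$, and $Y_i\subseteq\{0,1\}^i$ and $z_i\le i$ for $1\le i\le n$. There are only finitely many of each length. A string $\delta\in\{0,1\}^n$ is *confirmed by time $t$* if for every small $\rho$ of length $n+1$ with $\delta\in Y_n$ there is a $t'\le t$ such that the program $N(\rho0^{t'})$ outputs $\rho(n)$ on input $n$ within $t$ steps.

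The string $C{\restriction}n$ is eventually confirmed. So $B$ finds for each $n\ge1$ a string $\delta_n\in\{0,1\}^n$ and a time $t(n)$ by which it is confirmed. By Lemma 2.5 there is an increasing recursive sequence $n_j$ such that
$$J=\{j:n_{j+1}>n_j+t(n_j)\}$$
is infinite. Let the $\gamma_s$ be the strings $\delta_{n_j}$ with $j\in J$.

Let $W$ be recursive and contain all prefixes of $C$. Put $g(n_j)=(\{0,1\}^{n_j}-W,\,z)$, where $z\le n_j$ is chosen such that no program $i<n_j$ outputs this value on input $n_j$ within $n_{j+1}$ steps. Put $g(n)=0$ for all other $n\ge1$, and let $g(0)$ be an index of $g$ by the Recursion Theorem. We may assume that $0$ codes $(\emptyset,0)$. Then $g\in S$, so $N$ converges on $g$ to some $i$.

Suppose that $j\in J$ is large and $\delta_{n_j}\notin W$. Then $\rho=g(0)\dots g(n_j)$ is small, and $\rho0^{t'}$ is a prefix of $g$ for all $t'\le t(n_j)$. By confirmation, program $i$ outputs $g(n_j)$ within $n_{j+1}$ steps. This contradicts the choice of $z$. ∎

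**Theorem 4.2** *Let $A$ be as in Theorem 3.3 and $B\ge_T A$. If $\mathrm{EX}[C]\subseteq\mathrm{EX}[B]$, then $\mathrm{QEX}[L;C]\subseteq\mathrm{QEX}[L;B]$ for every query language $L$.*

**Proof:** This is trivial if $B$ is high, so let the $\gamma_s$ be as in Lemma 4.1. Let $M$ witness $S\in\mathrm{QEX}[L;C]$. W.l.o.g. $M$ asks the oracle only about numbers below $t$ during its first $t$ steps. For $t\le|\gamma|$, let $M(\gamma,t)$ be its current conjecture after $t$ steps with oracle $\gamma$ and the teacher for $f$.

A *simulation candidate* $(e,c)$ survives if $M(\gamma_s,t)=e$ for all $s\ge c$ and all $t$ with $c\le t\le|\gamma_s|$. The new learner lists the time candidates and the simulation candidates together and follows the first one not yet refuted. For $f\in S$ it remains to show:

(1) Every survivor gives an index of $f$.

(2) Some candidate survives.

(1): This is clear for time candidates. Each prefix of $C$ is a prefix of almost all $\gamma_s$, by Lemma 4.1 applied to the set of strings comparable with it. So if the simulation candidate $(e,c)$ survives, then $M$ with oracle $C$ converges to $e$. Since $f\in S$, $e$ is correct.

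(2): If $f\in\mathrm{UND}[L]$, a time candidate survives. Otherwise let $M$ with oracle $C$ conjecture $e$ from step $t_0$ on. Since $\mathrm{Th}_L(f)$ is recursive, so is the set
$$\{\gamma: M(\gamma,t)=e\text{ for all }t\text{ with }t_0\le t\le|\gamma|\}.$$
It contains all prefixes of $C$ and hence almost all $\gamma_s$. So the simulation candidate $(e,c)$ survives for large $c$. ∎

Together with Fact 2.2 this gives:

**Corollary 4.3** *There is a non-high $A\le_T K'$ such that for all $B\ge_T A$ and all $C$,*
$$\mathrm{QEX}[\star;C]\subseteq\mathrm{QEX}[\star;B]\iff\mathrm{EX}[C]\subseteq\mathrm{EX}[B].$$

## 5 Oracles below the Halting Problem

The bound $K'$ in Theorem 3.3 cannot be lowered to $K$. The proof uses a variant of Stephan's coding of deficiency sets [17, Section 4].

A *plan* is a finite or infinite sequence $u$ with $u(s)\le s$. A number $n\le|u|$ is *true* for $u$ if $u(s)\ge n$ for all $s\ge n$ in the domain of $u$. Let $P(u)$ be the set of true numbers. An extension of a finite plan $\rho$ is *safe* if $|\rho|$ is true for it. Appending values $u(s)=s$ keeps all true numbers true. By [17, Lemma 4.2], every r.e. degree contains $P(h)$ for some recursive plan $h$.

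With $k$ from Fact 2.3, let $a_0=1$, $q_s=k(a_s)!$ and $a_{s+1}=2q_s^2$. For an infinite plan $u$, let $f_u$ be the characteristic function of

- $\{q_s^2+q_{u(s)}:s\in\omega\}$ in the case of $+$;
- $\{q_s^2,\ q_s^2+q_{u(s)}:s\in\omega\}$ in the cases of $<$ and Succ.

The numbers belonging to $s$ lie in $(a_s,a_{s+1}]$. So $u{\restriction}n$ determines $f_u$ up to $a_n$, and $u$ can be recovered from $f_u$.

**Lemma 5.1** (a) *One algorithm decides, from $u{\restriction}n$, all sentences about $f_u$ of length at most $n$, provided that $n\in P(u)$.*

(b) *$P(u)\le_T\mathrm{Th}_\star(f_u)$.*

**Proof:** In the case of $+$, $n$ is true iff $q_n$ divides every $x>a_n$ with $f_u(x)=1$. In the other cases, $n$ is true iff no two such $x$ have distance less than $q_n$. Since $a_n$ and $q_n$ are constants, these conditions are sentences of $L[+]$ and $L[\mathrm{Succ}]$, respectively. This proves (b).

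All these $x$ are at least $q_n\ge k(a_n)$. If two of them, $x<y$, belong to $s<s'$, then $y\ge q_{s'}^2\ge a_{s'}k(a_n)\ge x\cdot k(a_n)$. So $f_u$ is $a_n$-good for true $n$, and (a) follows from Fact 2.3. ∎

The next lemma is the place where a recursive approximation of the oracle is exploited.

**Lemma 5.2** *If $D\le_T K$ is infinite and not high, then there is a recursive plan $v$ such that $P(v)$ is nonrecursive and $P(v)\cap D$ is infinite.*

**Proof:** Let $D_s$ be a recursive approximation of $D$. For each $e$, a recursive plan $v$ and a set $Q\subseteq D$, $D$-recursive uniformly in $e$, are constructed such that:

(1) If $W_e$ is finite, then $Q$ is infinite.

(2) If $W_e$ and $Q$ are infinite, then $v$ is as required.

This suffices. If no $v$ were as required, then $W_e$ would be infinite iff $Q$ is finite. The $\Pi_2$-complete set $\{e:W_e\text{ is infinite}\}$ would be $\Sigma_2^D$, hence recursive in $D'$, and $D$ would be high.

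Call $n\le s$ *alive* at stage $s$ if it is true for $v{\restriction}s$. Let $Q_s$ contain those $n\le s$ in $D_s$ which were alive at the first stage $t\ge n$ at which $D_t$ agrees with $D_s$ on $[0,n]$. Define $Q$ in the same way, with $D$ in place of $D_s$ and no bound on $n$. If $s\ge n$ and $D_s$ agrees with $D$ on $[0,n]$, then $Q_s$ agrees with $Q$ there.

At stage $s$ the value $v(s)$ is defined as follows.

- For every $i$, the $i+1$ least alive members of $Q_s$ (all of them, if there are fewer) become permanently *protected against $i$*.
- An index $i\le s$ is *eligible* if it has not yet acted and $W_{i,s}$ contains an alive $n>0$ above all numbers protected against $i$.
- If a new element enters $W_e$ at stage $s$ and some index is eligible, then the least one acts by setting $v(s)=n-1$ for such an $n$. This kills $n$ and no smaller number. Otherwise $v(s)=s$.

(1): Here $v(s)=s$ for almost all $s$. So almost all numbers are true, and $Q$ is a finite variant of $D$.

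(2): Suppose that $Q\cap P(v)$ has exactly $i$ elements. Take $n\in Q$ above them and above every stage at which an index below $i$ acts. Let $t\ge n$ be the first stage at which $D_t$ is correct on $[0,n]$.

Then $Q_t$ has at least $i+1$ alive members in $[0,n]$. The $i+1$ least ones are in $Q$ and become protected against all indices from $i$ on. So they are never killed, a contradiction. Thus $Q\cap P(v)$ is infinite.

It follows that, at almost all stages, the numbers becoming protected against $i$ are bounded by the $(i+1)$-st element of $Q\cap P(v)$. So there are only finitely many of them. If $W_i=P(v)$, then $i$ therefore acts at some stage and kills an element of $W_i$, which is impossible. So $P(v)$ is not r.e. ∎

**Theorem 5.3** *If $A\le_T K$ and $\mathrm{UND}[\star]\cap\mathrm{REC}_{0,1}\in\mathrm{QEX}[\star;A]$, then $A$ is high.*

**Proof:** Let $M$ be the learner and assume that $A$ is not high.

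*Case 1: $A$ computes a DNR function.* By Fact 2.4(b) there is a recursive plan $h$ such that $P(h)\le_T A$ is nonrecursive. Now the argument of [17, Theorem 4.3] applies.

For $g\in\mathrm{REC}_{0,1}$ let $u(2s)=2h(s)$ and $u(2s+1)=2s+g(s)$. Then $2n\in P(u)$ iff $n\in P(h)$. By Lemma 5.1, $f_u$ is undecidable, and all queries about it can be answered uniformly from $g$ and $A$. Simulating $M$ and translating its conjectures gives $\mathrm{REC}_{0,1}\in\mathrm{EX}[A]$, contrary to Fact 2.1.

*Case 2: $A$ computes no DNR function.* Given a plan $\rho$ of length $n$, simulate $M$ for $n$ steps. Answer its queries by the algorithm of Lemma 5.1(a), and stop at the first query longer than $n$. Let $\mathrm{mc}(\rho)$ be the number of mind changes seen, counting the first conjecture.

If $\rho\preceq u$ and $|\rho|\in P(u)$, this simulation is an initial part of the real run on $f_u$. If $P(u)$ is infinite, these parts exhaust the run. The function $\mathrm{mc}$ is $A$-recursive and does not decrease under safe extensions.

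Every $\rho$ has a safe extension with a larger value of $\mathrm{mc}$. To see this, let $n=|\rho|$ and let $h$ be a recursive plan with $P(h)$ nonrecursive. Consider the two plans $u\succeq\rho$ with
$$u(n)=n,\qquad u(n+1)\in\{n,n+1\},\qquad u(n+2+s)=n+2+h(s).$$
They give two different undecidable functions, and both runs of $M$ begin with the simulation on $\rho$. So one of the runs has a further mind change. A sufficiently long prefix of true length of that plan is the desired extension.

By iteration and padding, there is a function $t\le_T A$ such that each plan of length $n+1$ has safe extensions with $\mathrm{mc}\ge n$ of every length above $t(n)$. Choose $n_0<n_1<\dots$ by Lemma 2.5.

For $j\ge1$, a *$j$-table* assigns to each plan of length $n_{j-1}+1$ a safe extension of length $n_j$. It is *successful* if all these extensions have $\mathrm{mc}\ge n_{j-1}$. Success is $A$-recursive, and successful tables exist for infinitely many $j$.

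A recursive choice of tables is now obtained by a device of Bartoszyński [2]. Let $G\le_T A$ be such that $G(i)$ lists $i+1$ successful tables with distinct indices $j\ge i$. By Fact 2.4(a), some recursive $F$ agrees with $G$ infinitely often.

For $i=0,1,\dots$, if $F(i)$ lists $i+1$ tables with distinct indices $j\ge i$, select one whose index has not been selected before. If the index $j$ is not selected by step $j$, give it the table which appends the values $u(s)=s$. This yields a recursive sequence with one table for each $j\ge1$. The set $D$ of indices of its successful tables is infinite and $A$-recursive, so Lemma 5.2 provides a plan $v$ for $D$.

Define a recursive plan $u$ as follows. Let $u(s)=s$ for $s<n_0$, let $u(n_j)=n_{v(j)}$, and obtain $u{\restriction}n_j$ from $u{\restriction}(n_{j-1}+1)$ by the $j$-th table. As the tables give safe extensions, $n_j\in P(u)$ iff $j\in P(v)$. So $f_u$ is undecidable by Lemma 5.1(b).

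For each of the infinitely many $j\in P(v)\cap D$, the machine $M$ makes at least $n_{j-1}$ mind changes on $f_u$. Thus $M$ does not infer $f_u$, a contradiction. ∎

In particular, "low$_2$" cannot be replaced by "low" in Theorem 3.4. Moreover, Lewis's minimal degree [12] is not high, so it does not suffice to learn the undecidable functions, although it joins every nonrecursive r.e. degree to $K$.

## 6 Conclusion

For successor, order and addition queries, the decidable functions alone are as hard to learn as all of REC: they need a high oracle [17]. The undecidable functions are strictly easier. One non-high oracle below $K'$ suffices for them in all query languages at once, while below $K$ only the high oracles do. Above this oracle, a teacher reveals no difference between oracles beyond those already visible in EX.

For $\{0,1\}$-valued functions and order queries a low$_2$ oracle suffices. It remains open whether a low$_2$ oracle suffices for addition queries or for functions with arbitrary values.
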